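\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ps}{\tilde{\theta}}

\title{Pseudo Na\"{i}ve Bayes Keeps Half of the Bayes Advantage on Good Committees -- A Minimax Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who never sees the ground truth can still weigh each expert by how often that expert agrees with the majority of the others. Sev\"uktekin and Singer compared the resulting pseudo na\"{i}ve Bayes rule with the optimal supervised rule when the majority is asymptotically correct and competences stay away from $0$ and $1$. This paper determines what the rule guarantees without these assumptions, and how far the guarantee can be improved. We consider equiprobable binary states and conditionally independent experts of fixed competence, and we measure a rule by its advantage over a coin toss. On every committee of $N\geq 2$ experts with competences in $(1/2,1)$, the pseudo na\"{i}ve Bayes rule keeps at least half of the optimal advantage, whereas majority vote may keep only a share $O(N^{-1/2})$. We give a matching lower bound. If some pair of these experts is promised to have correlation at least $\kappa$, no rule that learns from finitely many unlabeled tasks can guarantee a share above $(1+\kappa)/2$. For $0<\kappa\leq 1/50$, a dithered linear form of pseudo na\"{i}ve Bayes attains this value as the number of tasks grows. If experts may be worse than chance, while every leave-one-out majority stays better than chance, the best share that any rule built on pseudo competences can guarantee is $\Theta(N^{-1/2})$.
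\end{abstract}

\begin{IEEEkeywords}
Unsupervised opinion aggregation, pseudo competence, minimax lower bounds, weighted majority.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ommittees} of annotators, sensors, or classifiers are often small and uneven. One member may be nearly always right while the rest are barely better than chance, and the decision maker may have no labeled task with which to tell them apart. Weighting the opinions matters most for such committees. They are also the committees on which judging an expert by its peers seems least trustworthy, since the best expert is judged by peers who know almost nothing.

When the competences are known, the optimal rule is the na\"{i}ve Bayes rule, a vote with log-odds weights \cite{nitzan}. Its probability of error is estimated in \cite{berend,avital}. Its advantage over a coin toss is a total variation distance between product measures, which is determined up to constants in \cite{kontorovich}. Worst-case comparisons with this rule have been studied for a decision maker who is given a ranking of the experts \cite{halpern}.

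Without supervision, competences have to be inferred from agreement, an idea that goes back at least to Dawid and Skene \cite{dawid}; see also \cite{baharad,meir}. The guarantees that we know of ask for a committee that is collectively strong or well identified. Optimal error exponents are known for growing committees \cite{gaozhou,gaoluzhou}. One round of reweighting by agreement with the majority is analyzed in \cite{liyuzhou} when the average competence exceeds $1/2$ by a margin of order $N^{-1/2}$. Bonald and Combes recover the competences from mean agreement rates when this margin exceeds $1/N$ \cite{bonaldstream}, and from pairwise correlations at a cost that depends on the three most informative experts \cite{bonaldminimax}. Our starting point is the work of Sev\"uktekin and Singer \cite{source}. They call the probability of agreeing with the majority of one's peers the \emph{pseudo competence}, and they substitute it into the log-odds weights. Their comparison of this \emph{pseudo na\"{i}ve Bayes} (PNB) rule with the supervised rule \cite[Theorem 2]{source} requires competences bounded away from $0$ and $1$, and it is informative when majority vote is already reliable.

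This paper asks what share of the optimal advantage can be guaranteed when the majority is unreliable. For independent experts who are better than chance, we show that PNB always keeps one half, whatever the size or profile of the committee. We then show that this simple rule leaves no room for a better worst-case guarantee. On committees in which some pair of experts has correlation at least $\kappa\in(0,1/50]$, the best share that can be learned from unlabeled tasks tends to exactly $(1+\kappa)/2$ as their number grows, and pseudo competences attain it. In particular, expectation maximization, spectral methods, and further rounds of reweighting cannot improve this value. The lower bound builds on the known fact that two informative experts cannot be told apart \cite{bonaldminimax}. Most of the work lies in proving that no other committee is worse for PNB. These results concern the advantage, and they make no claim about error exponents.

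Section \ref{sec:def} fixes the model and the minimax problem. Section \ref{sec:pseudo} bounds the distortion of pseudo competences and shows that they determine any good committee of three or more experts. Section \ref{sec:nb} gives two properties of the optimal advantage. Section \ref{sec:pnb} states the guarantee for PNB, and Section \ref{sec:emp} gives the lower bound and a matching empirical rule. Section \ref{sec:mixed} constructs mixed committees on which every use of pseudo competences fails. All proofs are collected in the appendices.

\section{Notation, Background, and Problem Definition}\label{sec:def}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $u\cdot x=\sum_{i=1}^N u_ix_i$. The symbols $\xi_0,\xi_1,\dots$ denote independent uniform signs, and $\xi=(\xi_1,\dots,\xi_N)$. We set $\sign(0)=0$ and $\clip(z)=\max\{-1,\min\{1,z\}\}$. A randomized binary decision is represented by its mean, a number in $[-1,1]$. In particular, all ties are broken by a fair coin.

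\subsection{Background}
The state $Y$ is uniform on $\{-1,1\}$. Expert $i\in[N]$ reports $X_i=YZ_i$, where $Y,Z_1,\dots,Z_N$ are independent signs. Its competence is $p_i=\Prob(Z_i=1)\in(0,1)$, and its \emph{strength} is $\theta_i=2p_i-1=\E Z_i$. We identify a committee with the vector $\theta$, and assume $N\geq2$. Tasks are independent copies $(Y(t),X(t))$ of this experiment. The correlation of two distinct experts is $\E[X_iX_j]=\theta_i\theta_j$.

\begin{definition}[Good Committees]
A committee is \emph{good} if $\theta\in(0,1)^N$. It is \emph{weakly good} if $\theta\in[0,1)^N$ and at least two strengths are positive.
\end{definition}

The \emph{advantage} of a rule $f:\{-1,1\}^N\to[-1,1]$ is
\begin{equation*}
A_\theta(f)=\E[Yf(X)]=1-2P_e(f),
\end{equation*}
where $P_e(f)$ is its probability of error. The optimal advantage $A^*(\theta)=\max_f A_\theta(f)$ is attained by the na\"{i}ve Bayes rule $f^{NB}(x)=\sign(\sum_i x_i\artanh\theta_i)$. Indeed,
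\begin{equation}\label{eq:post}
\E[Y\mid X]=\tanh\Big(\sum_{i}X_i\artanh\theta_i\Big).
\end{equation}
If $f$ is odd, then $A_\theta(f)=\E f(Z)$. If $f$ is also nondecreasing in each coordinate, then $A_\theta(f)$ is nondecreasing in each strength. We refer to this as \emph{monotonicity}. It implies that $A^*$ is nondecreasing on nonnegative strengths.

Let $p_{\setminus i}$ be the probability that the majority of the peers of expert $i$ is correct, and let
\begin{equation*}
m_i=2p_{\setminus i}-1=\E\sign\Big(\sum_{j\neq i}Z_j\Big).
\end{equation*}
The pseudo competence $\tilde p_i$ of \cite{source} is the probability that expert $i$ agrees with that majority. The corresponding \emph{pseudo strength} is
\begin{equation*}
\ps_i=2\tilde p_i-1=\E\Big[X_i\sign\Big(\sum_{j\neq i}X_j\Big)\Big]=\theta_im_i .
\end{equation*}
We study three rules built on it:
\begin{equation}\label{eq:rules}
f^{PNB}(x)=\sign\Big(\sum_i x_i\artanh\ps_i\Big),\qquad
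f^{L}(x)=\sign(\ps\cdot x),\qquad
f^{D}(x)=\clip\Big(\frac{200\,\ps\cdot x}{\|\ps\|_\infty}\Big).
\end{equation}
The first two are the PNB rule of \cite{source} and its linearization, with exact pseudo competences. The third is a \emph{dithered} form of $f^L$. It adds uniform noise of amplitude $\|\ps\|_\infty/200$ to the vote before taking the sign, which makes the decision stable under estimation error.

\subsection{Worst-Case Unsupervised Opinion Aggregation}
An \emph{unsupervised rule with $T$ past tasks} is any function $F(X(1),\dots,X(T+1))$ with values in $[-1,1]$. Its advantage is $A_\theta(F)=\E[Y(T+1)F]$. This covers adaptive rules, and it covers each individual decision of a rule that processes a block of $T+1$ tasks.

\begin{definition}[Minimax Share]
For $\kappa\in(0,1)$, let $\mathcal G_\kappa$ be the set of good committees of size $N$ with $\max_{i\neq j}\theta_i\theta_j\geq\kappa$. The \emph{minimax share} is
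\begin{equation*}
\mathcal R(N,T,\kappa)=\sup_F\ \inf_{\theta\in\mathcal G_\kappa}\frac{A_\theta(F)}{A^*(\theta)},
\end{equation*}
where $F$ ranges over unsupervised rules with $T$ past tasks.
\end{definition}

The condition defining $\mathcal G_\kappa$ asks only that the opinions show some detectable agreement. Theorem \ref{thm:lower} shows that no constant share can be learned from finitely many tasks if it is dropped.

\section{Distortion of Pseudo Competences}\label{sec:pseudo}

Multiplying all weights by a common factor does not change a weighted vote. The relevant error in $\ps$ is therefore its departure from proportionality to $\theta$, and this can be severe. For $\theta=(0.9,0.01,0.01)$ one finds $\ps=(0.009,0.00455,0.00455)$, so a ratio of ninety is reported as less than two. The next proposition shows that an expert is discounted by at most its own fraction of the total strength.

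\begin{prop}\label{prop:dist}
Let $\theta$ be weakly good, with $\theta_1\geq\dots\geq\theta_N$ and $\Sigma=\sum_i\theta_i$. Then:
\begin{enumerate}
\item Ordering: $\ps_1\geq\dots\geq\ps_N\geq0$.
\item Distortion: there is $M\in(0,1]$ such that, for all $i$,
\begin{equation*}
M\theta_i\Big(1-\frac{\theta_i}{\Sigma}\Big)\leq\ps_i\leq M\theta_i .
\end{equation*}
\item Signal: $\ps_1\geq\theta_1\theta_2/\sqrt{2N}$.
\end{enumerate}
\end{prop}

The ordering property for good committees is due to \cite[Proposition 1]{source}. The distortion bound, proved in Appendix \ref{app:dist}, rests on the diminishing returns of majority vote in the number of informed voters. The same inequality shows that the distortion can be undone if pseudo competences are known exactly.

\begin{prop}\label{prop:inj}
Let $N\geq3$. For $t\in(-\infty,0)^N$, let $G(t)=\E|X_1+\dots+X_N|$ for the committee with $\theta_i=e^{t_i}$. Then $G$ is strictly convex and $\nabla G(t)=\ps$. Consequently, distinct good committees of size $N$ have distinct vectors of pseudo competences.
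\end{prop}

For mean pairwise agreement rates, an inversion under the condition $\Sigma>2$ appears in \cite{bonaldstream}. Proposition \ref{prop:inj} tells us what form a lower bound for good committees must take. Any fixed good committee with $N\geq3$ is eventually identified, so the hard committee has to depend on the number of tasks.

\section{Na\"{i}ve Bayes Decision Rule under Weakened Experts}\label{sec:nb}

A vote with nonnegative weights $u_i$ is the na\"{i}ve Bayes rule of the committee with strengths $\tanh u_i$. If that committee is weaker than the true one, monotonicity shows that its optimal advantage is a lower bound on the advantage of the vote. We therefore need to know how fast $A^*$ can fall when experts are weakened. In this section strengths may equal $1$, and a committee may have a single member.

\begin{lemma}\label{lem:nb}
For $\theta\in[0,1]^N$ with largest entry $\theta_1$ and sum $\Sigma$:
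\begin{enumerate}
\item $A^*(c\theta)\geq cA^*(\theta)$ for all $c\in[0,1]$.
\item $\theta_1\leq A^*(\theta)\leq\max\{\theta_1,\Sigma/2\}$.
\end{enumerate}
\end{lemma}

Part 1 says that independent noise on the experts does no more harm than one noise bit shared by all of them. It is a consequence of the tree domination theorem of Evans, Kenyon, Peres, and Schulman \cite{ekps}. Appendix \ref{app:nb} gives a short direct proof for completeness.

\section{The Pseudo Na\"{i}ve Bayes Decision Rule in the Worst Case}\label{sec:pnb}

Our main guarantee assumes neither balance nor consistency of the committee, and it holds at every size.

\begin{thm}\label{thm:half}
Let $\theta$ be weakly good, with $\theta_1\geq\dots\geq\theta_N$. Each rule $f\in\{f^{PNB},f^L,f^D\}$ satisfies
\begin{equation}\label{eq:half}
A_\theta(f)\geq\min\Big\{\frac12\Big(1+\frac{\theta_2}{\theta_1}\Big),\ 0.51\Big\}\,A^*(\theta).
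\end{equation}
In particular, $P_e(f)\leq\frac14+\frac12P_e(f^{NB})$. Equality holds in \eqref{eq:half} for $\theta=(a,b,0,\dots,0)$ whenever $0<b\leq a/50$.
\end{thm}

Letting $b\to0$ shows that the bound on $P_e(f)$ is sharp over weakly good committees at every value of $P_e(f^{NB})\in(0,1/2)$. On the same committees, majority vote has advantage $(a+b)\,\E|\xi_1+\dots+\xi_N|/N\leq 2a/\sqrt N$, while $A^*=a$. Thus a reference that keeps a vanishing share of the optimal advantage still produces weights that keep half of it.

The proof, in Appendix \ref{app:half}, is organized by the fraction $s=\theta_1/\Sigma$ held by the best expert. When $s$ is small, PNB is the optimal rule for a committee at least $0.516$ times as strong as the true one, and Lemma \ref{lem:nb} applies. When $s$ is large, it is optimal to follow the best expert, and we show that this expert decides the PNB vote at least half of the time. In the intermediate range the two arguments are combined. The constant $0.51$ is not optimized.

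\section{Limits of Empirical Rules}\label{sec:emp}

\subsection{A Lower Bound for All Unsupervised Rules}
PNB discards most of the information in the opinions, so one might expect a more elaborate rule to have a better guarantee. The following bound applies to every rule.

\begin{thm}\label{thm:lower}
Let $F$ be an unsupervised rule with $T$ past tasks, let $0<b\leq a<1$ and $0<\epsilon<1$, and put $\eta=\epsilon\sqrt{2N(T+1)}$.
\begin{enumerate}
\item The average of $A_\theta(F)$ over the two committees $(a,b,\epsilon,\dots,\epsilon)$ and $(b,a,\epsilon,\dots,\epsilon)$ is at most $(a+b)/2+\eta$.
\item The average of $A_\theta(F)$ over the $N$ placements of the entry $a$ in $(a,\epsilon,\dots,\epsilon)$ is at most $a/\sqrt N+\eta$.
\end{enumerate}
All these committees are good and have $A^*(\theta)\geq a$.
\end{thm}

The two ambiguities used here, at $\epsilon=0$, were pointed out as obstacles to estimating competences in \cite{bonaldminimax} and \cite{bonaldstream}, respectively. Theorem \ref{thm:lower} converts them into limits on decisions. Part 2 is the reason for requiring $\kappa>0$.

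\subsection{A Matching Empirical Rule}
As in \cite{source}, pseudo strengths are estimated by $N$ running averages. We substitute them into the dithered rule:
\begin{equation*}
\hat\theta_i=\frac1T\sum_{t=1}^TX_i(t)\sign\Big(\sum_{j\neq i}X_j(t)\Big),\qquad
F^D=\clip\Big(\frac{200\,\hat\theta\cdot X(T+1)}{\|\hat\theta\|_\infty}\Big),
\end{equation*}
with $F^D=0$ if $\hat\theta=0$. This rule does not need to know $\kappa$.

\begin{thm}\label{thm:minimax}
For all $N\geq2$, $T\geq1$, and $0<\kappa\leq1/50$,
\begin{equation*}
\frac{1+\kappa}{2}-\frac{285\,(N/\kappa)^{3/2}}{\sqrt T}
\ \leq\ \inf_{\theta\in\mathcal G_\kappa}\frac{A_\theta(F^D)}{A^*(\theta)}
\ \leq\ \mathcal R(N,T,\kappa)\ \leq\ \frac{1+\kappa}{2}.
\end{equation*}
The last inequality holds for all $\kappa\in(0,1)$.
\end{thm}

Hence, for $\kappa\leq1/50$ and every fixed $N$, the minimax share tends to $(1+\kappa)/2$ as $T\to\infty$, and one pass of agreement counting is asymptotically minimax. We do not claim that the remainder term is optimal. The finite-sample guarantee is proved for the dithered rule only.

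\section{Limits of Pseudo Competences for Mixed Committees}\label{sec:mixed}

Now allow negative strengths. Let $\mathcal M$ be the set of committees $\theta\in(-1,1)^N$ in which every expert has competent peers, that is, $p_{\setminus i}>1/2$ for all $i$. This is the condition proposed in \cite[Section III]{source} for pseudo competences to be meaningful, and it ensures that $\ps_i$ has the sign of $\theta_i$. A \emph{pseudo competence rule} is any assignment of a rule $f_{\ps}$ to each exact vector $\ps$. By Proposition \ref{prop:inj}, one such assignment is optimal on all good committees with $N\geq3$. On $\mathcal M$, none keeps a constant share.

\begin{thm}\label{thm:mixed}
For $N\geq4$,
\begin{equation*}
\frac1{\sqrt{2N}}\ \leq\ \sup\ \inf_{\theta\in\mathcal M}\frac{A_\theta(f_{\ps})}{A^*(\theta)}\ \leq\ \sqrt{\frac2N},
\end{equation*}
where the supremum is over pseudo competence rules.
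\end{thm}

In the construction, an expert of arbitrarily high competence has exactly the same pseudo competence as $\lfloor N/2\rfloor$ experts who are nearly guessing. Competent peers alone therefore do not preserve the strict ordering of competences. These committees have at least three informative experts and positive total strength, so their pairwise correlations identify them \cite[Proposition 2]{bonaldminimax}. The information is present in the law of the opinions, and it is lost in passing to pseudo competences.

\appendices

\section{Proof of Proposition \ref{prop:dist}}\label{app:dist}

We use a standard representation of nonnegative strengths. Let $K\subseteq[N]$ contain each $i$ independently with probability $\theta_i$. Set $Z_i=1$ for $i\in K$ and $Z_i=\xi_i$ otherwise. We call the members of $K$ \emph{informed}.

Let $\phi(k)$ be the advantage of a majority of $n\geq 1$ voters, of whom $k$ are informed and the rest toss coins. Put $\phi(k)=1$ for $k>n$, and let $\Delta(k)=\phi(k+1)-\phi(k)$. Clearly $\phi(0)=0$. Let $\ell=\lfloor n/2\rfloor$. When $n$ is even, breaking ties by a coin is the same as adding one uninformed voter, so we may take the number of voters to be $2\ell+1$. Informing one more voter raises the advantage by the probability that the other $2\ell$ are tied. Therefore
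\begin{equation*}
\Delta(k)=\binom{2\ell-k}{\ell}2^{-(2\ell-k)}\quad(0\leq k\leq\ell),\qquad \Delta(k)=0\quad(k>\ell).
\end{equation*}
For $k<\ell$ we have $\Delta(k+1)/\Delta(k)=(2\ell-2k)/(2\ell-k)\leq1$. Thus $\Delta$ is nonnegative and nonincreasing. The standard bound $\binom{2\ell}{\ell}4^{-\ell}\geq1/(2\sqrt\ell)$ for $\ell\geq1$, together with the trivial case $\ell=0$, gives
\begin{equation}\label{eq:phi1}
\phi(1)=\Delta(0)\geq1/\sqrt{2n}.
\end{equation}

Now take $n=N-1$, and write $L=|K|$, $L_i=|K\setminus\{i\}|$, and $L_{ij}=|K\setminus\{i,j\}|$. For $j\neq i$,
\begin{equation}\label{eq:mi}
m_i=\E\phi(L_i)=\E\phi(L_{ij})+\theta_j\E\Delta(L_{ij}).
\end{equation}
Since $\Delta$ is nonincreasing, $\phi(k)\geq k\Delta(k-1)$ for $k\geq1$. Hence $\phi(L_i)\geq\sum_{j\in K\setminus\{i\}}\Delta(L_{ij})$. The event $\{j\in K\}$ is independent of $L_{ij}$, so taking expectations yields
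\begin{equation}\label{eq:euler}
m_i\geq\sum_{j\neq i}\theta_j\E\Delta(L_{ij}).
\end{equation}

\begin{proof}[Proof of Part 1]
By \eqref{eq:mi}, $m_i\geq0$ and $\ps_i-\ps_j=(\theta_i-\theta_j)\E\phi(L_{ij})$, where $\phi\geq0$.
\end{proof}

\begin{proof}[Proof of Part 2]
Let $M=\E\phi(L)\in(0,1]$. Then $M-m_i=\theta_i\E\Delta(L_i)\geq0$. Since $\Delta(L_{ij})\geq\Delta(L_i)$, inequality \eqref{eq:euler} gives $m_i\geq(\Sigma-\theta_i)\E\Delta(L_i)$. Therefore
\begin{equation*}
(\Sigma-\theta_i)(M-m_i)\leq\theta_im_i ,
\end{equation*}
which rearranges to $m_i\geq M(1-\theta_i/\Sigma)$. Multiply both bounds on $m_i$ by $\theta_i$.
\end{proof}

\begin{proof}[Proof of Part 3]
By \eqref{eq:phi1}, $m_1\geq\phi(1)\Prob(2\in K)\geq\theta_2/\sqrt{2N}$.
\end{proof}

\section{Proof of Proposition \ref{prop:inj}}

\begin{proof}
We have $G=\E|Z_1+\dots+Z_N|$, and $(|z+1|-|z-1|)/2=\sign(z)$ for every integer $z$. Hence $\partial G/\partial\theta_i=m_i$ and $\partial G/\partial t_i=\ps_i$. Since $m_i$ does not depend on $\theta_i$, \eqref{eq:mi} shows that the Hessian $H$ of $G$ in the variables $t$ has entries
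\begin{equation*}
H_{ii}=\theta_im_i,\qquad H_{ij}=\theta_i\theta_j\E\Delta(L_{ij})\quad(i\neq j).
\end{equation*}
The off-diagonal entries are positive because $\Delta(0)>0$ and $\Prob(L_{ij}=0)>0$. By \eqref{eq:euler}, $H_{ii}\geq\sum_{j\neq i}H_{ij}$. Thus, for $v\in\mathbb R^N$,
\begin{equation*}
v^\top Hv\geq\sum_{i<j}H_{ij}(v_i+v_j)^2 .
\end{equation*}
When $N\geq3$, the right side vanishes only at $v=0$. So $G$ is strictly convex on a convex domain, and its gradient is injective.
\end{proof}

\section{Proof of Lemma \ref{lem:nb}}\label{app:nb}

\begin{proof}[Proof of Part 1]
Assume $c>0$, and consider three experts first. If one log-odds weight is at least the sum of the other two, following that expert is optimal. Otherwise majority vote is optimal. Therefore
\begin{equation}\label{eq:three}
A^*(a,b,d)=\max\Big\{a,\ b,\ d,\ \frac{a+b+d-abd}{2}\Big\},
\end{equation}
and this extends to $[0,1]^3$ by continuity. Since $c^3\leq c$, the claim follows for $N=3$. Padding with zeros gives it for $N\leq2$, and also gives $A^*(a,b)=\max\{a,b\}$.

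Next, for a committee $\beta$ with opinions $X$, let $D_\beta=|\E[Y\mid X]|$, and let $\hat Y$ be the optimal decision with fair tie-breaking. The pair $(D_\beta,\hat Y)$ determines the posterior of $Y$. By the symmetry $(X,Y)\mapsto(-X,-Y)$, the variable $D_\beta$ is independent of $Y$, and given $D_\beta$ the decision $\hat Y$ is an expert of strength $D_\beta$. So, for any further experts $\beta'$,
\begin{equation}\label{eq:merge}
A^*(\beta,\beta')=\E A^*(D_\beta,\beta').
\end{equation}

We now use induction on $N\geq4$. Write $\theta=(\beta,b,d)$ with $\beta\in[0,1]^{N-2}$. For $t\in[0,c]$, \eqref{eq:merge} and the claim for $N-1$ experts give
\begin{equation*}
\E\max\{D_{c\beta},t\}=A^*(c\beta,t)\geq cA^*(\beta,t/c)=\E\max\{cD_\beta,t\}.
\end{equation*}
The inequality between the outer terms also holds for $t\in(c,1]$, since the last term then equals $t$. By \eqref{eq:three}, the function $a\mapsto A^*(a,cb,cd)$ is convex, nondecreasing, and piecewise linear on $[0,1]$. It is therefore a constant plus a nonnegative combination of functions $\max\{a,t\}$ with $t\in[0,1]$. Using this and then the case of three experts,
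\begin{equation*}
A^*(c\theta)=\E A^*(D_{c\beta},cb,cd)\geq\E A^*(cD_\beta,cb,cd)\geq c\,\E A^*(D_\beta,b,d)=cA^*(\theta).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Part 2]
Following the best expert gives the lower bound. For the upper bound, note that
\begin{equation*}
A^*(c\theta)=\frac12\E\Big|\prod_i(1+c\theta_i\xi_i)-\prod_i(1-c\theta_i\xi_i)\Big|.
\end{equation*}
By Part 1, $A^*(\theta)\leq\lim_{c\downarrow0}A^*(c\theta)/c=\E|\theta\cdot\xi|$. If $\theta_1\geq\Sigma/2$, then $|\theta\cdot\xi|=\xi_1(\theta\cdot\xi)$, whose mean is $\theta_1$. Otherwise $2\theta/\Sigma$ lies in the polytope $\{v\in[0,1]^N:\sum_iv_i=2\}$. Each vertex of this polytope has two entries equal to one and the rest zero. The convex function $v\mapsto\E|v\cdot\xi|$ equals $1$ at each vertex, so $\E|\theta\cdot\xi|\leq\Sigma/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

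We prove \eqref{eq:half} for every rule of the form
\begin{equation*}
f(x)=\E\sign(u\cdot x+u_0\xi_0),\qquad u_i=\lambda g(\ps_i)\quad(i\in[N]),\quad\lambda>0,
\end{equation*}
in which either $g=\artanh$ and $u_0=0$, or $g$ is the identity and $0\leq u_0\leq u_1/200$. This includes $f^{PNB}$ and $f^L$. It also covers $f^D$, which is the average of the rules of the second kind over $u_0$ uniform on $[0,u_1/200]$.

Each such $f$ is odd and nondecreasing, and $u_1\geq\dots\geq u_N\geq0$ by Proposition \ref{prop:dist}. Scaling $u_0,\dots,u_N$ together does not change $f$, so we may choose the scale in each case below. Write
\begin{equation*}
s=\frac{\theta_1}{\Sigma}\in(0,1),\qquad \theta'_i=\tanh u_i\quad(i\in[N]),\qquad R=u_0+\sum_{j\geq2}u_j .
\end{equation*}
We will use the values $\tanh(4/7)>0.516$ and $\tanh(3/8)>0.358$, and the concavity bound $\tanh(cz)\geq c\tanh z$ for $c\in[0,1]$ and $z\geq0$.

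\subsection{Two Preliminary Bounds}
For the committee $\theta'$, the posterior mean of $Y$ is $\tanh(u\cdot X)$, by \eqref{eq:post}. We have $f(x)=\sign(u\cdot x)$ when $|u\cdot x|>u_0$, and $f(x)\tanh(u\cdot x)\geq0$ for all $x$. Thus $f(x)\tanh(u\cdot x)\geq|\tanh(u\cdot x)|-u_0$, and
\begin{equation}\label{eq:nearopt}
A_{\theta'}(f)\geq A^*(\theta')-u_0 .
\end{equation}

Let $S=\sum_{j=0}^Nu_j\xi_j$ and $I_j=\E[\xi_j\sign S]\geq0$. These are the first-order Fourier coefficients of a threshold function, and we recall two standard facts about them \cite{odonnell}. First, for $j\neq1$ and $S'=S-u_1\xi_1-u_j\xi_j$,
\begin{equation*}
I_1-I_j=\tfrac12\E\big[\sign(S'+u_1-u_j)-\sign(S'-u_1+u_j)\big]\geq0 .
\end{equation*}
Second, $\sum_{j=0}^N u_jI_j=\E|S|\geq\E[\xi_1S]=u_1$. Together they give
\begin{equation}\label{eq:infl}
I_1\geq\frac{u_1}{u_1+R}.
\end{equation}

\subsection{The Case $s\leq3/7$}
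Choose $\lambda=1/M$, with $M$ from Proposition \ref{prop:dist}. By that proposition, the convexity of $\artanh$ on $[0,1)$, and $M\leq1$,
\begin{equation*}
\frac47\theta_i\leq\frac{\ps_i}{M}\leq u_i\leq\artanh\frac{\ps_i}{M}\leq\artanh\theta_i .
\end{equation*}
Hence $0.516\,\theta_i\leq\theta_i'\leq\theta_i$ for all $i$. If $u_0>0$, then $g$ is the identity and $u_1\leq\theta_1$. So in either case $u_0\leq\theta_1/200\leq A^*(\theta)/200$. Monotonicity, \eqref{eq:nearopt}, and Lemma \ref{lem:nb} give
\begin{equation*}
A_\theta(f)\geq A_{\theta'}(f)\geq A^*(0.516\,\theta)-u_0\geq0.511\,A^*(\theta).
\end{equation*}

\subsection{Normalization for $s>3/7$}
In the remaining cases choose the scale so that $u_1=(1-s)\theta_1$. Since $g(z)/z$ is nondecreasing on $(0,1)$ and $\ps_j\leq\ps_1$, Proposition \ref{prop:dist} gives
\begin{equation*}
u_j\leq u_1\frac{\ps_j}{\ps_1}\leq u_1\frac{M\theta_j}{M(1-s)\theta_1}=\theta_j\qquad(j\in[N]).
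\end{equation*}
In particular $\theta'_j\leq\theta_j$. As $\Sigma-\theta_1=u_1/s$, we also obtain
\begin{equation}\label{eq:R}
\sum_{j\geq2}u_j\leq\frac{u_1}{s},\qquad R\leq\Big(\frac1s+0.005\Big)u_1 .
\end{equation}

\subsection{The Case $3/7<s\leq5/8$}
We weaken every expert except the first. For $z\in\{-1,1\}^{N-1}$ let $h(z)=\frac12[f(1,z)-f(-1,z)]$. This function is nonnegative and even, and its mean under the uniform law is $I_1$. Let $\pi$ be the mean of $h(Z_2,\dots,Z_N)$ under the strengths $\theta'_2,\dots,\theta'_N$. With these strengths fixed, the advantage of $f$ is affine in the first strength, with slope $\pi$. By monotonicity and \eqref{eq:nearopt},
\begin{equation}\label{eq:mid}
A_\theta(f)\geq A_{\theta'}(f)+(\theta_1-\theta_1')\pi\geq\theta_1'+(\theta_1-\theta_1')\pi-u_0 .
\end{equation}

To bound $\pi$, put $U(z)=\sum_{j\geq2}u_jz_j$. Under $\theta'$, the vector $(Z_2,\dots,Z_N)$ has density $e^{U}/\prod_{j\geq2}\cosh u_j$ with respect to the uniform law. Since $h$ is even, we may replace $e^U$ by $\cosh U\geq1$ when computing $\pi$. Using $\cosh u_j\leq e^{u_j^2/2}$, we get
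\begin{equation*}
\pi\geq I_1\exp\Big(-\frac12\sum_{j\geq2}u_j^2\Big).
\end{equation*}
By \eqref{eq:R}, $\sum_{j\geq2}u_j^2\leq u_1^2/s\leq(1-s)^2/s$. Combining this with \eqref{eq:infl} and \eqref{eq:R},
\begin{equation*}
\pi\geq\pi_0(s):=\frac{e^{-(1-s)^2/(2s)}}{1.005+1/s}.
\end{equation*}
The function $\pi_0$ is increasing on $(0,1)$, with $\pi_0(3/7)>0.683/3.339>1/5$ and $\pi_0(1/2)>0.778/3.005>1/4$.

We also have $\theta_1\geq\theta_1'\geq\theta_1\tanh(1-s)$ and $u_0\leq(4/7)\theta_1/200<0.003\,\theta_1$. So for any $q\in[0,1]$ with $q\leq\pi$, \eqref{eq:mid} yields
\begin{equation}\label{eq:mid2}
A_\theta(f)\geq\theta_1\big[q+(1-q)\tanh(1-s)-0.003\big].
\end{equation}

Suppose $s\leq1/2$, and take $q=1/5$. Lemma \ref{lem:nb} gives $A^*(\theta)\leq\theta_1/(2s)$, and concavity gives $\tanh(1-s)\geq\frac74(1-s)\tanh\frac47\geq0.9(1-s)$. Thus
\begin{equation*}
\frac{A_\theta(f)}{A^*(\theta)}\geq2s\,(0.917-0.72s).
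\end{equation*}
The right side increases on $[3/7,1/2]$ and exceeds $0.52$ at $s=3/7$.

Suppose $1/2<s\leq5/8$, and take $q=1/4$. Now $A^*(\theta)=\theta_1$ by Lemma \ref{lem:nb}, and \eqref{eq:mid2} gives
\begin{equation*}
\frac{A_\theta(f)}{A^*(\theta)}\geq0.25+0.75\cdot0.358-0.003>0.51 .
\end{equation*}

\subsection{The Case $s>5/8$}
Here $A^*(\theta)=\theta_1$, and $R\leq1.605\,u_1$ by \eqref{eq:R}. Lower all strengths except the first two to zero. By monotonicity and the oddness of $f$,
\begin{equation}\label{eq:two}
A_\theta(f)\geq\E\big[f(\xi)(1+\theta_1\xi_1)(1+\theta_2\xi_2)\big]=\theta_1I_1+\theta_2I_2 .
\end{equation}

Suppose first that $u_1+u_2>R-u_2$, so the first two experts together outweigh everything else. Then $\sign S=\xi_1$ whenever $\xi_1=\xi_2$, and
\begin{equation*}
I_1+I_2=\E[(\xi_1+\xi_2)\sign S]=1 .
\end{equation*}
Since $I_1\geq I_2$ and $\theta_1\geq\theta_2$, \eqref{eq:two} gives $A_\theta(f)\geq(\theta_1+\theta_2)/2=\frac12(1+\theta_2/\theta_1)A^*(\theta)$.

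Otherwise $2u_2\leq R-u_1\leq0.605\,u_1$. Every weight other than $u_1$, including $u_0$, is then at most $0.3025\,u_1$. So $S-u_1\xi_1$ has variance at most $0.3025\cdot1.605\,u_1^2<0.49\,u_1^2$. By Chebyshev's inequality,
\begin{equation*}
I_1\geq\Prob\big(|S-u_1\xi_1|<u_1\big)>0.51,
\end{equation*}
and \eqref{eq:two} gives $A_\theta(f)\geq0.51\,A^*(\theta)$. This completes the proof of \eqref{eq:half}.

\subsection{Error Bound and Equality}
The bound on $P_e(f)$ is a restatement of $A_\theta(f)\geq A^*(\theta)/2$. For $\theta=(a,b,0,\dots,0)$, \eqref{eq:mi} gives $\ps_1=\ps_2=ab\,\phi(1)>0$, and all other pseudo strengths vanish. All three rules in \eqref{eq:rules} then equal $(x_1+x_2)/2$. Their advantage is $(a+b)/2$, while $A^*(\theta)=a$. This is equality in \eqref{eq:half} when $b\leq a/50$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The Kullback--Leibler divergence of a sign with mean $\epsilon$ from a uniform sign is at most their $\chi^2$ divergence, which is $\epsilon^2$. Replacing $\epsilon$ by $0$ alters the laws of at most $N(T+1)$ of the independent variables $Z_i(t)$. By Pinsker's inequality, it changes the mean of $Y(T+1)F\in[-1,1]$ by at most $\sqrt{2N(T+1)\epsilon^2}=\eta$. It remains to prove both bounds for $\epsilon=0$.

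In Part 1, both committees give $X$ the probability mass function $2^{-N}(1+ab\,x_1x_2)$. So $\bar F(x)=\E F(X(1),\dots,X(T),x)$ is the same function for both. The past tasks are independent of task $T+1$, so the two advantages are
\begin{equation*}
\E[\bar F(\xi)(a\xi_1+b\xi_2)]\qquad\text{and}\qquad\E[\bar F(\xi)(b\xi_1+a\xi_2)].
\end{equation*}
Their average is at most $\frac{a+b}{2}\E|\xi_1+\xi_2|=\frac{a+b}{2}$.

In Part 2, $X$ is uniform under all $N$ committees, so again $\bar F$ is common to them. When expert $j$ has strength $a$, the advantage is $a\,\E[\bar F(\xi)\xi_j]$. The average over $j$ is at most $\frac aN\E|\xi_1+\dots+\xi_N|\leq a/\sqrt N$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
For the last inequality, apply Part 1 of Theorem \ref{thm:lower} with $a\in(\sqrt\kappa,1)$ and $b=\kappa/a$. Both committees lie in $\mathcal G_\kappa$, and on one of them the share of $F$ is at most $(1+\kappa/a^2)/2+\eta/a$. Let $\epsilon\to0$ and $a\to1$. The middle inequality holds by definition.

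For the first inequality, let $\theta\in\mathcal G_\kappa$ with $\theta_1\geq\dots\geq\theta_N$. Then $\theta_2/\theta_1\geq\theta_1\theta_2\geq\kappa$, and $(1+\kappa)/2\leq0.51$. So Theorem \ref{thm:half} gives $A_\theta(f^D)\geq\frac{1+\kappa}{2}A^*(\theta)$.

It remains to compare $F^D$ with $f^D$. For $r,\hat r>0$ and real $z,\hat z$,
\begin{equation}\label{eq:clip}
\big|\clip(\hat z/\hat r)-\clip(z/r)\big|\leq\frac{|\hat r-r|+|\hat z-z|}{r}.
\end{equation}
Indeed, $\clip$ is $1$-Lipschitz, and $|\clip(\hat z/\hat r)-\clip(\hat z/r)|$ is largest at $|\hat z|=\min\{r,\hat r\}$, where it equals $|\hat r-r|/\max\{r,\hat r\}$. The bound also holds when $\hat r=\hat z=0$ and $\clip(\hat z/\hat r)$ is read as $0$.

Apply \eqref{eq:clip} with $r=\ps_1$, $\hat r=\|\hat\theta\|_\infty$, $z=200\,\ps\cdot X(T+1)$, and $\hat z=200\,\hat\theta\cdot X(T+1)$. This gives
\begin{equation*}
\big|F^D-f^D(X(T+1))\big|\leq\frac{201\,\|\hat\theta-\ps\|_1}{\ps_1}.
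\end{equation*}
Each $\hat\theta_i$ is an average of $T$ independent variables in $[-1,1]$ with mean $\ps_i$, so $\E\|\hat\theta-\ps\|_1\leq N/\sqrt T$. Proposition \ref{prop:dist} gives $\ps_1\geq\kappa/\sqrt{2N}$. Since $201\sqrt2<285$,
\begin{equation*}
A_\theta(F^D)\geq\frac{1+\kappa}{2}A^*(\theta)-\frac{285\,N^{3/2}}{\kappa\sqrt T}.
\end{equation*}
Divide by $A^*(\theta)$ and use $A^*(\theta)\geq\theta_1\geq\sqrt\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:mixed}}

\begin{proof}[Proof of the Upper Bound]
Let $k=\lfloor N/2\rfloor$ and $0<\delta<a<1$. Among the first $k+1$ experts, one has strength $a$ and the other $k$ have strength $\delta$. The next $k-1$ experts have strength $-\delta$. If $N$ is odd, the last expert has strength $0$. The choice of the strong expert gives $k+1$ committees.

Let $W$ be a sum of independent signs: $k-1$ with mean $\delta$, $k-1$ with mean $-\delta$, and one more with mean $0$ if $N$ is odd. The law of $W$ is symmetric, and $\Prob(|W|\leq1)>0$. Hence
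\begin{equation*}
\omega:=\E\sign(W+1)=\tfrac12\E[\sign(W+1)-\sign(W-1)]>0 .
\end{equation*}
Adding an independent sign of mean $c$ to $W$ gives a majority with advantage $c\,\omega$. The peers of the strong expert therefore have advantage $\delta\omega$, and the peers of an expert of strength $\delta$ have advantage $a\omega$. It follows that
\begin{equation*}
\ps_1=\dots=\ps_{k+1}=a\delta\omega .
\end{equation*}
The remaining pseudo strengths do not depend on the position of the strong expert, because majority vote is symmetric in its arguments. So all $k+1$ committees have the same vector $\ps$. By monotonicity, $m_i$ is smallest when $i$ is the strong expert. Thus $m_i\geq\delta\omega>0$ for all $i$, and the committees lie in $\mathcal M$.

A pseudo competence rule uses one function $f$ on all of them. Replacing the strengths $\pm\delta$ by $0$ changes the law of $Z$ by at most $N\delta/2$ in total variation, and hence changes $A_\theta(f)$ by at most $N\delta$. The average advantage over the $k+1$ committees is therefore at most
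\begin{equation*}
\frac{a}{k+1}\E\big[f(\xi)(\xi_1+\dots+\xi_{k+1})\big]+N\delta\leq\frac{a}{\sqrt{k+1}}+N\delta .
\end{equation*}
Each committee has $A^*\geq a$, and $k+1\geq N/2$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the Lower Bound]
On $\mathcal M$, $\ps_i$ has the sign of $\theta_i$. Reverse the opinions of the experts with $\ps_i<0$ and take the majority. This is majority vote on the committee $(|\theta_1|,\dots,|\theta_N|)$, which has the same optimal advantage as $\theta$. Apply the representation of Appendix \ref{app:dist} to that committee, with $n=N$. By \eqref{eq:phi1}, the advantage of the vote is
\begin{equation*}
\E\phi(|K|)\geq\frac{\Prob(K\neq\emptyset)}{\sqrt{2N}}.
\end{equation*}
Given $K=\emptyset$, the opinions are independent of $Y$. Hence $A^*(\theta)\leq\Prob(K\neq\emptyset)$, which proves the bound.
\end{proof}

\end{document}
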